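# Differentially Private Release of the Loss Landscape with Sparse Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an empirical risk with sparse individual gradients can be published once, under differential privacy (DP), so that its values and gradients are accurate on the entire unit ball. We show that this is possible for smooth losses, convex or not, over any data universe, with only polylogarithmic dependence on the dimension. For every fixed sparsity $s$ we determine the high-dimensional rates up to logarithms. The optimal uniform gradient error is $(\varepsilon n)^{-2/(s+3)}$ under approximate-DP and $(\varepsilon n)^{-1/(s+1)}$ under pure-DP. For values, these exponents double until they reach $1/2$. If sparsity is relaxed to an $\ell_1$ bound, as is customary in DP optimization, the error becomes constant. The upper bounds rest on a structure theorem: a $C^1$ function with $s$-sparse gradients is a sum of functions of $s$ variables, and it can be evaluated by adaptively reading $s(s+1)/2$ coordinates. This number is exactly optimal for every $s$.

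## 1 Introduction

Models with large embedding tables are often trained on personal data, and each example touches only a few of their parameters. Ghazi, Guzmán, Kamath, Kumar and Manurangsi [12] captured this by the assumption
$$\|\nabla f(x,z)\|_0\le s\qquad\text{for all parameters }x\text{ and datapoints }z,$$
and showed that it makes DP optimization nearly dimension-independent. Their basic primitive estimates the gradient of the empirical risk $F_S(x)=\frac1n\sum_i f(x,z_i)$ at one point, with error about $(\varepsilon n)^{-1/2}$. Each further gradient spends more privacy budget, as does each new training run, regularizer or constraint set. This suggests a question.

> *Does gradient sparsity allow $F_S$ and $\nabla F_S$ to be released once, at all points simultaneously, at a nearly dimension-independent rate?*

There are two obstacles. First, the upper bounds of [12] need sparsity only through the $\ell_1$ bound that it implies [12, Remark 2.1], and under that bound the answer is negative (Proposition 5.3). Second, the support of a sparse gradient may move with $x$, so a single loss can depend on all $d$ parameters. For example, $\sum_{j\ge2}\phi_j(x_1)\sin x_j$ has $2$-sparse gradients when the bumps $\phi_j$ have disjoint supports. We must therefore first find out which functions have sparse gradients.

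### 1.1 Our Results

We consider Lipschitz, smooth losses on $\mathbb R^d$ with $s$-sparse gradients, and measure error uniformly over the Euclidean unit ball. Table 1 gives the optimal rates.

| Setting | One gradient [12] | All gradients (new) | All values (new) |
|---|---|---|---|
| $\varepsilon$-DP | $(\varepsilon n)^{-1/2}$ | $(\varepsilon n)^{-1/(s+1)}$ | $(\varepsilon n)^{-\min\{1/2,\,2/(s+1)\}}$ |
| $(\varepsilon,\delta)$-DP | $(\varepsilon n)^{-1/2}$ | $(\varepsilon n)^{-2/(s+3)}$ | $(\varepsilon n)^{-\min\{1/2,\,4/(s+3)\}}$ |

*Table 1: Minimax errors, omitting constants that depend on $s$ and polylogarithms of $d,n,1/\delta$. The upper bounds (Theorem 4.1) hold for all $d$. The lower bounds (Theorem 5.1) hold for $d\ge n+s$ and $\delta\le1/(24n)$.*

In Section 3, we show that every $C^1$ function with sparse gradients is an adaptive table lookup. Its value and gradient are determined by $s$ rounds of reads, of at most $s,s-1,\dots,1$ coordinates (Theorem 3.1). The total $s(s+1)/2$ cannot be lowered for any $s$ (Theorem 3.3). We also prove that the function is a sum of $s$-variate functions (Theorem 3.4). Together, these facts show that one loss is described on a grid of spacing $h$ by $O_s(h^{-s})$ numbers, whatever the dimension.

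In Section 4, we combine this description with a chaining argument over two scales, the magnitude of a coordinate and the precision to which it is rounded. The output is one weighted synthetic dataset that attains both rates. Minimizing its risk over any subset of the ball, with any regularizer, gives global excess risk at most twice the value error. For $s\le5$ under approximate-DP, and $s\le3$ under pure-DP, all these problems can thus be solved together at the rate of a single mean estimate.

In Section 5, we prove matching lower bounds, which hold already for convex losses. We also show that the error is constant in high dimension if we replace sparsity by an $\ell_1$ bound, drop smoothness, or require sparsity only inside the ball.

### 1.2 Related Work

Private function release was studied by Hall, Rinaldo and Wasserman [15] through reproducing kernel Hilbert spaces, and by Aldà and Rubinstein [1] for smooth functions in fixed dimension. Linear query release [3, 11, 14, 16] and its extension to many convex minimization problems [23] depend on the size of the data universe, which is unrestricted here. Synthetic data for sparse Lipschitz queries [9] and smooth queries [8] assumes regularity in the *datapoint*, whereas we assume it only in the *parameter*. We use query release as a subroutine. Chaining was applied to it in [2].

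For $s=1$ and $d=2$, our structure theorem says that a solution of $u_xu_y=0$ depends on one variable. This is known under weaker regularity [4]. The general case resembles results on Boolean functions of low degree or sensitivity [18, 20], although our hypothesis constrains only infinitesimal moves. The idea that reading one certificate shortens all others is classical in decision tree complexity [5]. Our extremal example combines the triangular quorum system (see [21]) with pointers in the spirit of [13].

Our privacy lower bounds use block-diagonal datasets as in [12], together with the combination of reconstruction and fingerprinting introduced by Bun, Ullman and Vadhan [7].

### 1.3 Future Directions

Our algorithm is not computationally efficient, and we have not optimized how its constants depend on $s$. We also leave open the rates when $d$ is small relative to $n$. On the structural side, it is natural to ask whether Theorem 3.1 extends, for function values, to Lipschitz functions all of whose Clarke subgradients are $s$-sparse.

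## 2 Notation and Preliminaries

Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$. For $I\subseteq[d]$, we write $x_I\in\mathbb R^I$ for the subvector of $x$, and $x|_I\in\mathbb R^d$ for $x$ with the coordinates outside $I$ set to zero. The data universe $\mathcal Z$ is an arbitrary set. We normalize $f(0,z)=0$ and assume the following for every $z\in\mathcal Z$.

- **(A.1)** *Lipschitzness:* $f(\cdot,z)$ is $1$-Lipschitz on $\mathbb R^d$.
- **(A.2)** *Smoothness:* $\nabla f(\cdot,z)$ is $1$-Lipschitz on $\mathbb R^d$.
- **(A.3)** *Gradient sparsity:* $\|\nabla f(x,z)\|_0\le s$ for all $x\in\mathbb R^d$, where $s\ge1$.

For a finitely supported probability measure $\nu$ on $\mathcal Z$, let $F_\nu=\mathbb E_{z\sim\nu}f(\cdot,z)$.

**Definition 2.1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in\mathcal E]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all $S,S'\in\mathcal Z^n$ that differ in one entry.

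Throughout, $0<\varepsilon\le1$, $\varepsilon n\ge1$ and $0\le\delta\le1/2$. To treat both kinds of privacy together, set
$$\theta=\begin{cases}1&\text{if }\delta=0,\\ 1/2&\text{if }\delta>0,\end{cases}\qquad\qquad p=2+\theta(s-1).$$
Thus $p=s+1$ for pure-DP and $p=(s+3)/2$ for approximate-DP. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $s$. The symbol $\tilde O$ also hides fixed powers of $\Lambda:=\ln(2dn)$ and, if $\delta>0$, of $\ln(2/\delta)$.

**Fact 2.2 (Query release).** Consider $K$ functions from a universe of size $N$ to $[-b,b]$. There is an $(\varepsilon,\delta)$-DP algorithm that estimates their averages over a dataset of size $n$ with expected maximum error at most

(a) $Cb\big(\sqrt{\ln(2N)}\,\ln(2Kn)\ln(2/\delta)/(\varepsilon n)\big)^{1/2}$, if $\delta>0$ (private multiplicative weights [14, 16]);

(b) $Cb\big(\ln(2N)\ln(2K)/(\varepsilon n)\big)^{1/2}$, if $\delta=0$ [11, Theorem 1.1].

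Here $C$ is an absolute constant.

## 3 The Structure of Functions with Sparse Gradients

In this section, $f:\mathbb R^d\to\mathbb R$ is a single $C^1$ function whose gradient is $s$-sparse everywhere. Let $D_s=s(s+1)/2$.

### 3.1 Adaptive Lookups

A *lookup scheme* reads coordinates of $x$ in rounds. The set read in each round, and the decision to stop, are functions of the values seen so far. Let $R(x)$ be the set of all coordinates read on input $x$. The scheme *computes* a map $g$ if $g(y)=g(x)$ whenever $y$ agrees with $x$ on $R(x)$.

**Theorem 3.1.** There is an $s$-round lookup scheme that computes $(f,\nabla f)$ and reads at most $s,s-1,\dots,1$ coordinates in its successive rounds. In particular, $|R(x)|\le D_s$. Moreover, $\operatorname{supp}\nabla f(x)\subseteq R(x)$ for all $x$.

The starting point is that supports of the largest size are rigid.

**Lemma 3.2.** Let $g$ be a $C^1$ function on a Euclidean space with $r$-sparse gradients, where $r\ge1$. If $I=\operatorname{supp}\nabla g(x)$ has size $r$, then $\nabla g(y)=\nabla g(x)$ whenever $y_I=x_I$. Consequently, any two gradient supports of size $r$ intersect.

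*Proof.* The set $\{y:y_I=x_I,\ \nabla g(y)=\nabla g(x)\}$ is nonempty and closed. On a small cube around any of its points, the $r$ partial derivatives indexed by $I$ are nonzero, so all others vanish. On that cube, $g$ and hence $\nabla g$ depend only on the coordinates in $I$. The set is therefore also open in the affine space $\{y:y_I=x_I\}$, and so equals it.

Suppose that $x$ and $x'$ had disjoint gradient supports $I,I'$ of size $r$. The gradient at a point agreeing with $x$ on $I$ and with $x'$ on $I'$ would equal both $\nabla g(x)$ and $\nabla g(x')$, which is impossible. ∎

*Proof of Theorem 3.1.* For $A\subseteq[d]$ and $r\ge0$, let $E_{A,r}$ be the set of $a\in\mathbb R^A$ such that every $x$ with $x_A=a$ has at most $r$ nonzero partial derivatives outside $A$. This set is closed, because its complement is a projection of an open set. Write $E^\circ$ for the interior of a set $E$.

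The scheme maintains the following invariant: if $A$ has been read and $r$ rounds remain, then $x_A\in\overline{E_{A,r}^\circ}$. This holds for $A=\emptyset$ and $r=s$, where $\mathbb R^\emptyset$ is a single point.

Let $r\ge1$. For $I\subseteq[d]\setminus A$ with $|I|\le r$, define the closed set
$$C_I=\{a\in\mathbb R^A:\ \{a\}\times\mathbb R^I\subseteq E_{A\cup I,\,r-1}\}.$$
These sets cover $E_{A,r}$. Indeed, for $a\in E_{A,r}$ the restriction $f(a,\cdot)$ has $r$-sparse gradients. If none of their supports has size $r$, then $a\in C_\emptyset$. Otherwise let $I$ be such a support. By Lemma 3.2, every support has at most $r-1$ elements outside $I$, so $a\in C_I$.

The boundaries of the finitely many closed sets $C_I$ are nowhere dense. Hence $\overline{E_{A,r}^\circ}\subseteq\bigcup_I\overline{C_I^\circ}$. The scheme reads the first $I$, in a fixed order, for which $x_A\in\overline{C_I^\circ}$. Since $C_I^\circ\times\mathbb R^I$ is an open subset of $E_{A\cup I,r-1}$, the invariant is preserved.

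After $s$ rounds, $x_A\in\overline{E_{A,0}^\circ}$. On the open set $E_{A,0}^\circ\times\mathbb R^{[d]\setminus A}$ we have $f(a,b)=f(a,0)$. On that set, $f$ and $\nabla f$ are thus independent of $b$, and $\nabla f$ is supported in $A$. By continuity, the same holds on its closure. ∎

**Theorem 3.3.** For every $s\ge1$, there is a $C^\infty$ function on $\mathbb R^{D_s}$ satisfying (A.1)–(A.3) such that every lookup scheme computing it, in any number of rounds, reads all $D_s$ coordinates on some input.

*Proof.* Arrange the coordinates in rows $1,\dots,s$, with $i$ coordinates in row $i$. A *pointer* for row $i$ selects one coordinate from each later row. There are at most $s!$ such pointers, so we may fix a surjection from the residues modulo $s!$ onto them.

A *pattern of type $i$* assigns values in $\{1,\dots,s!\}$ to all of row $i$. It also assigns $0$ to the coordinates selected by the pointer associated with the sum of these values. Each pattern thus fixes $i+(s-i)=s$ coordinates. Distinct patterns conflict on some coordinate: two of type $i$ differ in row $i$, and two of types $i<k$ conflict in row $k$.

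Let $\phi$ be a $C^\infty$ function supported in $[-1/3,1/3]$ with $\phi(0)=1$, and set
$$f(x)=\sum_{\text{patterns }w}\ \prod_{j\text{ fixed by }w}\phi(x_j-w_j).$$
The summands have disjoint supports, so $\nabla f$ is $s$-sparse. A small multiple of $f$ satisfies (A.1) and (A.2). At an integer point, $f$ is $1$ if the point matches a pattern and $0$ otherwise.

Answer the reads of a scheme one at a time. Answer $0$ if the coordinate is the last unread one in its row, and $1$ otherwise. Suppose that the scheme stops early, and let $i$ be the last row with an unread coordinate. If all unread coordinates are $0$, then every row contains a zero, so $f=0$. On the other hand, each row after $i$ already contains a zero, and only ones have been read in row $i$. We can complete row $i$ with values in $\{1,\dots,s!\}$ so that its pointer selects those zeros, which gives $f=1$. Hence the scheme does not compute $f$. ∎

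### 3.2 Additive Decomposition

The *anchored components* of $f$ (see [19]) are
$$f_I(x)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f(x|_J),\qquad I\subseteq[d].$$
Each $f_I$ depends only on $x_I$, and $f=\sum_If_I$ by Möbius inversion.

**Theorem 3.4.** If $|I|>s$, then $f_I\equiv0$. Thus $f$ is a sum of functions of at most $s$ variables.

We would like to take differences in one variable at a time, but a difference of two functions with sparse gradients can have larger supports. We therefore keep the terms separate and track how they cancel.

Consider a finite family of functions $u_a\in C^1(\mathbb R^k)$ with signs $\sigma_a\in\{\pm1\}$. Call it *balanced* if
$$\sum_{a:\ u_a(x)=c,\ \nabla u_a(x)=v}\sigma_a=0\qquad\text{for all }x\in\mathbb R^k,\ c\in\mathbb R,\ v\in(\mathbb R\setminus\{0\})^k.$$
For $k=0$ the $u_a$ are constants, and the condition says that the signs attached to each value sum to zero.

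**Lemma 3.5.** Let $(u_a,\sigma_a)_a$ be balanced on $\mathbb R^k$, where $k\ge1$, and let $t\in\mathbb R$. Then the family consisting of all $(u_a(\cdot,t),\sigma_a)$ and all $(u_a(\cdot,0),-\sigma_a)$ is balanced on $\mathbb R^{k-1}$.

*Proof.* Let $\nabla'$ be the gradient in the first $k-1$ variables, and put $j_a=(u_a,\nabla'u_a)$. Fix $y\in\mathbb R^{k-1}$, $c\in\mathbb R$ and $v\in(\mathbb R\setminus\{0\})^{k-1}$. It suffices to prove that
$$N(t)=\sum_{a:\ j_a(y,t)=(c,v)}\sigma_a$$
is locally constant, since then $N(t)=N(0)$.

Fix $t_0$ and let $G=\{a:j_a(y,t_0)=(c,v)\}$. Choose a small open ball $O\subseteq\mathbb R\times(\mathbb R\setminus\{0\})^{k-1}$ around $(c,v)$ whose closure contains no $j_a(y,t_0)$ with $a\notin G$. By continuity, there is an open cube $V\times T$ around $(y,t_0)$ on which $j_a\in O$ holds exactly for $a\in G$. On this cube, every $\Phi\in C^1(\mathbb R)$ satisfies
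$$\partial_t\sum_{a\in G}\sigma_a\Phi(u_a)=\sum_{a\in G}\sigma_a\Phi'(u_a)\,\partial_tu_a=0.$$
To see the last equality at a given point, group all indices by the value of $(u_a,\nabla u_a)$. Each group lies in $G$ or is disjoint from it. A group in $G$ with $\partial_tu_a=0$ contributes nothing. Any other group in $G$ has a gradient of full support, so its signs sum to zero. It follows that
$$\sum_{a\in G}\sigma_a\Phi(u_a(y',t))=\sum_{a\in G}\sigma_a\Phi(u_a(y',t_0))\qquad(y'\in V,\ t\in T).\tag{1}$$
For fixed $(y',t)$, only finitely many values of $\Phi$ occur, so (1) holds for an arbitrary function $\Phi$.

Now fix $t\in T$. Choose $\xi\in\mathbb R^{k-1}$ and $\gamma>0$ such that $|\langle\nabla'u_a(y,t)-v,\xi\rangle|>\gamma$ whenever $\nabla'u_a(y,t)\ne v$. Let $W_r$ be the interval with center $c+r\langle v,\xi\rangle$ and radius $\gamma r$. For small $r>0$, first-order expansion shows that $u_a(y+r\xi,t)\in W_r$ if and only if $j_a(y,t)=(c,v)$, and the latter forces $a\in G$. It also shows that $u_a(y+r\xi,t_0)\in W_r$ for all $a\in G$. Taking $y'=y+r\xi$ and $\Phi=\mathbf 1_{W_r}$ in (1) gives $N(t)=N(t_0)$. ∎

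*Proof of Theorem 3.4.* View $x\mapsto f(x|_I)$ as a function on $\mathbb R^I$. Its gradient never has full support, so this one function forms a balanced family. Fix $x$ and apply Lemma 3.5 once for each $i\in I$, with $t=x_i$. We obtain a balanced family of constants $f(x|_J)$, $J\subseteq I$, with signs $(-1)^{|I\setminus J|}$. Their signed sum $f_I(x)$ is therefore zero. ∎

**Remark 3.6.** Adaptivity is needed only for nonconvex functions. If $f$ is convex, the closure of the range of $\nabla f$ is convex [22, Theorems 23.4 and 23.5]. A convex set of $s$-sparse vectors lies in one coordinate subspace of dimension at most $s$, so $f$ depends on at most $s$ fixed coordinates.

### 3.3 Smoothness and Counting Estimates

We derive the two consequences that the algorithm needs.

**Lemma 3.7.** If $f$ also satisfies (A.2), then for all $x,y$,
$$\|\nabla f(x)-\nabla f(y)\|_1\lesssim\|x-y\|_\infty,\qquad |f(x)-f(y)-\langle\nabla f(y),x-y\rangle|\lesssim\|x-y\|_\infty^2.$$

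*Proof.* Let $x'$ agree with $x$ on $R(x)$ and with $y$ elsewhere. Then $\nabla f(x')=\nabla f(x)$ and $\|x'-y\|_2\le\sqrt{D_s}\|x-y\|_\infty$. A difference of two gradients is $2s$-sparse, so the first bound holds with constant $\sqrt{2sD_s}$. Integrating along the segment from $y$ to $x$ gives the second. ∎

For $0<h\le1$, an *$h$-cell* is a pair $(I,a)$, where $I\ne\emptyset$ and $a\in(h\mathbb Z\cap[-1,1])^d$ vanishes outside $I$. The cell is *active* if $(f_I(a),\nabla f_I(a))\ne0$. It is *$\rho$-low* if $|a_i|\le\rho$ for some $i\in I$.

**Lemma 3.8.** The number of active $\rho$-low $h$-cells is $\lesssim(1+\rho/h)\,h^{-(s-1)}$.

*Proof.* Let $(I,a)$ be active. By Theorem 3.4, $|I|\le s$. We claim that for every $A\subsetneq I$, the set $\bigcup_{J\subseteq A}R(a|_J)$ meets $I\setminus A$.

Suppose otherwise. For every $J\subseteq I$, the point $a|_J$ then agrees with $a|_{J\cap A}$ on $R(a|_{J\cap A})$. By Theorem 3.1, the two points have the same value and gradient, and this gradient vanishes on $I\setminus A$. For $i\in I$ we have
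$$\partial_if_I(a)=\sum_{J:\ i\in J\subseteq I}(-1)^{|I\setminus J|}\,\partial_if(a|_J).$$
If $i\in I\setminus A$, every term is zero. If $i\in A$, the terms cancel in pairs when a fixed element of $I\setminus A$ is added to or removed from $J$. The same pairing gives $f_I(a)=0$. This contradicts activity and proves the claim.

Every active cell can therefore be built one coordinate at a time. Given the part $(A,a_A)$ built so far, the next index lies in a set of size at most $2^sD_s$ determined by that part. Its value has at most $3/h$ possibilities. For a $\rho$-low cell, there is one step at which the value has at most $1+2\rho/h$ possibilities. The number of cells is thus at most
$$\sum_{k=1}^sk\,(2^sD_s)^k\,(1+2\rho/h)\,(3/h)^{k-1}.\qquad\blacksquare$$

## 4 Upper Bounds for DP Landscape Release

**Theorem 4.1.** Under (A.1)–(A.3), Algorithm 1 below is $(\varepsilon,\delta)$-DP. For every $S\in\mathcal Z^n$, its output $\nu$ satisfies
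$$\mathbb E\sup_{x\in\mathcal B}\|\nabla F_\nu(x)-\nabla F_S(x)\|_2=\tilde O\big((\varepsilon n)^{-1/p}\big),$$
$$\mathbb E\sup_{x\in\mathcal B}|F_\nu(x)-F_S(x)|=\tilde O\big((\varepsilon n)^{-\min\{1/2,\,2/p\}}\big).$$

The exponent comes from a tradeoff. At precision $h$, a point of $\mathcal B$ has up to $h^{-2}$ relevant coordinates, and a loss has about $h^{-s}$ degrees of freedom. However, a point can have that many relevant coordinates only if most have magnitude about $h$. By Lemma 3.8, only about $h^{-(s-1)}$ degrees of freedom involve such a coordinate. Treating each magnitude separately leads to the sample size $\varepsilon n\approx h^{-2}\cdot h^{-\theta(s-1)}=h^{-p}$.

### 4.1 A Two-Scale Decomposition

Set
$$m=\lceil\log_2n\rceil,\qquad \ell^*=\lfloor\log_2(\varepsilon n)/p\rfloor\le m,\qquad\mathcal G=\mathcal B\cap2^{-m}\mathbb Z^d.$$
Let $\tau_\ell$ round each coordinate toward zero to a multiple of $2^{-\ell}$. Let $\pi_k$ set to zero all coordinates of magnitude below $2^{-k}$. For $x\in\mathcal G$ we have $\pi_{-1}x=0$ and $\pi_mx=x$, and for $k\ge0$,
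$$\|\pi_kx\|_0\le4^k,\qquad\|\pi_kx-\pi_{k-1}x\|_\infty\le2^{1-k}.$$
Write $x^{k,\ell}=\tau_\ell\pi_kx$. Note that $x^{k,\ell}=\tau_\ell x$ when $k\ge\ell$.

For $x,v\in\mathcal G$ and $k,\ell,r\ge0$, define linear functionals of $g\in C^1(\mathbb R^d)$ by
$$T_{k,\ell}\,g=g(x^{k,\ell})+\langle\nabla g(x^{k,\ell}),\,\pi_kx-x^{k,\ell}\rangle,\qquad U^r_{k,\ell}\,g=\langle\nabla g(x^{k,\ell}),\,\pi_rv-\pi_{r-1}v\rangle.$$
Both are defined to be zero if $k=-1$ or $\ell=-1$. Let
$$\square T_{k,\ell}=T_{k,\ell}-T_{k-1,\ell}-T_{k,\ell-1}+T_{k-1,\ell-1},$$
and define $\square U^r_{k,\ell}$ in the same way. The latter vanishes when $k>\ell$. With $y=\tau_{\ell^*}x$, telescoping gives
$$\sum_{\ell=0}^{\ell^*}\sum_{k=0}^m\square T_{k,\ell}\,g=g(y)+\langle\nabla g(y),x-y\rangle,\qquad\sum_{r=0}^m\sum_{\ell=0}^{\ell^*}\sum_{k=0}^{\ell}\square U^r_{k,\ell}\,g=\langle\nabla g(y),v\rangle.\tag{2}$$

For the indices occurring in (2), define the families
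$$\mathcal T_{k,\ell}=\{\square T_{k,\ell}:x\in\mathcal G\},\qquad\mathcal U^r_{k,\ell}=\{\square U^r_{k,\ell}:x,v\in\mathcal G\}.$$
There are $P\le2(m+1)^3$ families. Each member $q$ defines a query $z\mapsto q(f(\cdot,z))$, whose average over $S$ is $q(F_S)$. The next two lemmas bound the three parameters in Fact 2.2.

**Lemma 4.2 (Range and size).** Queries in $\mathcal T_{k,\ell}$ have magnitude $\lesssim2^{-\ell-\max\{k,\ell\}}$, and $\ln|\mathcal T_{k,\ell}|\lesssim4^k\Lambda$. Queries in $\mathcal U^r_{k,\ell}$ have magnitude $\lesssim2^{-\ell-r}$, and $\ln|\mathcal U^r_{k,\ell}|\lesssim4^{k+r}\Lambda$.

*Proof.* The functionals depend on $x$ and $v$ only through $\pi_kx$ and $\pi_rv$. These are grid vectors with at most $4^k$ and $4^r$ nonzero entries, which gives the size bounds.

Fix a loss $f=f(\cdot,z)$, and note that $\|\nabla f\|_1\le\sqrt s$. We have $|\square T_{0,0}f|=|f(\pi_0x)|\le1$. Next let $k\le\ell$ and $\ell\ge1$. For $k'\in\{k,k-1\}$, Lemma 3.7 shows that both $T_{k',\ell}f$ and $T_{k',\ell-1}f$ differ from $f(\pi_{k'}x)$ by $\lesssim4^{-\ell}$. Hence $|\square T_{k,\ell}f|\lesssim4^{-\ell}$.

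If $k>\ell$, then
$$\square T_{k,\ell}f=\langle g_\ell-g_{\ell-1},\,\pi_kx-\pi_{k-1}x\rangle,$$
where $g_{-1}=0$ and $g_\ell=\nabla f(\tau_\ell x)$ for $\ell\ge0$. We have $\|g_\ell-g_{\ell-1}\|_1\lesssim2^{-\ell}$, by Lemma 3.7 if $\ell\ge1$ and by the bound on $\|\nabla f\|_1$ if $\ell=0$. Hölder's inequality gives the claim. The same gradient estimate, applied at $\pi_kx$ and $\pi_{k-1}x$, bounds $\square U^r_{k,\ell}f$. ∎

**Lemma 4.3 (Effective universe).** Let $Q$ be $\mathcal T_{k,\ell}$ or $\mathcal U^r_{k,\ell}$. There is a partition $\Pi_Q$ of $\mathcal Z$ such that every query in $Q$ varies by at most $1/n$ within each part, and
$$\ln|\Pi_Q|\lesssim 2^{\ell(s-1)}\max\{1,2^{\ell-k}\}\,\Lambda.$$

*Proof.* Put $h=2^{-\ell}$ and $\rho=2^{1-k}$. Expand $f=f(\cdot,z)$ as $\sum_{I\ne\emptyset}f_I$, using $f_\emptyset=f(0)=0$. Let $q\in Q$. Each of the four terms of $q(f_I)$ that is not zero by definition is linear in $(f_I(a),\nabla f_I(a))$, with coefficients of magnitude at most $1$. Here $a=x^{k',\ell'}|_I$ with $k'\in\{k,k-1\}$ and $\ell'\in\{\ell,\ell-1\}$, so $(I,a)$ is an $h$-cell.

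If $|x_i|\ge\rho$ for all $i\in I$, then $k\ge1$ and $\pi_kx,\pi_{k-1}x$ agree on $I$. The four terms then cancel. Otherwise, all the cells involved are $\rho$-low. Thus $q(f)$ is a linear combination of the entries of $(f_I(a),\nabla f_I(a))$ over $\rho$-low $h$-cells. Its coefficients have magnitude at most $4$ and do not depend on $z$.

By Lemma 3.8, at most $W\lesssim2^{\ell(s-1)}\max\{1,2^{\ell-k}\}$ of these cells are active for any one $z$. Each has at most $s+1$ relevant entries, of magnitude at most $2^s\sqrt s$. Define the *signature* of $z$ to be the list of these active cells, with their entries rounded down to multiples of $1/(4(s+1)Wn)$. Let $\Pi_Q$ group the datapoints by signature.

Within a part, each query varies by at most $1/n$. Since $2^\ell\le n$, a cell and its rounded entries can be written with $\lesssim\Lambda$ bits. A signature lists at most $W$ cells, which proves the bound. ∎

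### 4.2 The Algorithm and Its Guarantees

Let $\mathcal Z_0\subseteq\mathcal Z$ contain one representative of each part of the common refinement of all the $\Pi_Q$. For each family $Q$, let $\alpha_Q$ be $2/n$ plus the error bound of Fact 2.2 with budget $(\varepsilon/P,\delta/P)$, evaluated at the bounds of Lemmas 4.2 and 4.3. None of these objects depends on $S$.

> **Algorithm 1:** `Multiscale_Release`$(S,\varepsilon,\delta)$
>
> 1. For each family $Q$, replace every datapoint by a fixed representative of its part in $\Pi_Q$. Run the algorithm of Fact 2.2 with budget $(\varepsilon/P,\delta/P)$ to obtain answers $(\hat q)_{q\in Q}$.
> 2. Return a probability measure $\nu$ on $\mathcal Z_0$ that minimizes $\sum_Q\alpha_Q^{-1}\max_{q\in Q}|q(F_\nu)-\hat q|$.

*Proof of Theorem 4.1.* Privacy follows from basic composition and post-processing [10].

**Fitting error.** Let $X_Q=\max_{q\in Q}|\hat q-q(F_S)|$. By Fact 2.2 and Lemma 4.3, $\mathbb EX_Q\le\alpha_Q-1/n$. The empirical measure of the representatives of $S$ in $\mathcal Z_0$ is feasible in Step 2, with objective at most $\sum_Q(X_Q+1/n)/\alpha_Q$. Writing $G=F_\nu-F_S$, the triangle inequality gives
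$$\mathbb E\sum_Q\alpha_Q^{-1}\max_{q\in Q}|q(G)|\le\sum_Q\frac{2\,\mathbb EX_Q+1/n}{\alpha_Q}\le2P.\tag{3}$$

**Error at each scale.** Since $\theta\le1$, for all $k,\ell$ we have
$$\big(2^{\ell(s-1)}\max\{1,2^{\ell-k}\}\big)^\theta\,4^k\le2^{\theta\ell(s-1)}\,4^{\max\{k,\ell\}}.$$
Recall that $k\le\ell$ for the families $\mathcal U^r_{k,\ell}$. Substituting Lemmas 4.2 and 4.3 into Fact 2.2 therefore yields
$$\alpha_{\mathcal T_{k,\ell}}=\tilde O\Big(\frac{2^{\ell(p/2-2)}}{\sqrt{\varepsilon n}}+\frac1n\Big),\qquad\alpha_{\mathcal U^r_{k,\ell}}=\tilde O\Big(\frac{2^{\ell(p/2-1)}}{\sqrt{\varepsilon n}}+\frac1n\Big).$$
Put $h=2^{-\ell^*}$, so that $(\varepsilon n)^{-1/p}\le h\le2(\varepsilon n)^{-1/p}$. The first bound is largest at $\ell=0$ or $\ell=\ell^*$. The second is largest at $\ell=\ell^*$, because $p\ge2$. Hence
$$\alpha_{\mathcal T_{k,\ell}}=\tilde O\big((\varepsilon n)^{-1/2}+h^2\big),\qquad\alpha_{\mathcal U^r_{k,\ell}}=\tilde O(h).\tag{4}$$

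**Summing the scales.** The function $G$ is a difference of two averages of losses. It thus satisfies the estimates of Lemma 3.7, and $\|\nabla G\|_1\le2\sqrt s$. Every point of $\mathcal B$ is within $1/n$ of $\mathcal G$ in the $\ell_\infty$ norm. The first identity in (2) and the Taylor estimate give
$$\sup_{x\in\mathcal B}|G(x)|\lesssim\frac1n+h^2+\sum_{k,\ell}\ \max_{q\in\mathcal T_{k,\ell}}|q(G)|.$$
For the gradient, write $\|\nabla G(x)\|_2=\sup_{v\in\mathcal B}\langle\nabla G(x),v\rangle$. Replace $v$ by $\tau_mv$ and $x$ by $\tau_{\ell^*}x$. The second identity in (2) gives
$$\sup_{x\in\mathcal B}\|\nabla G(x)\|_2\lesssim\frac1n+h+\sum_{k,\ell,r}\ \max_{q\in\mathcal U^r_{k,\ell}}|q(G)|.$$
Taking expectations and applying (3) and (4) proves both claims. ∎

**Remark 4.4.** Fact 2.2(b) is taken from a recent preprint. The classical pure-DP bound [3] has exponent $1/3$ in place of $1/2$. With it, the errors at scale $\ell$ become $\tilde O(4^{-\ell}(2^{\ell p}/\varepsilon n)^{1/3}+1/n)$ and $\tilde O(2^{-\ell}(2^{\ell p}/\varepsilon n)^{1/3}+1/n)$. The same proof then still gives the optimal pure-DP rate for gradients when $s\ge2$, and for values when $s\ge5$.

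## 5 Lower Bounds for DP Landscape Release

The lower bounds apply to algorithms that release an arbitrary function $\hat F$ or an arbitrary vector field $\hat g$ on $\mathcal B$.

### 5.1 Optimality of the Rates

**Theorem 5.1.** Let $d\ge n+s$ and $\delta\le1/(24n)$. There is a convex loss satisfying (A.1)–(A.3) for which every $(\varepsilon,\delta)$-DP algorithm has
$$\sup_S\mathbb E\sup_{x\in\mathcal B}\|\hat g(x)-\nabla F_S(x)\|_2\gtrsim(\varepsilon n)^{-1/p},\qquad\sup_S\mathbb E\sup_{x\in\mathcal B}|\hat F(x)-F_S(x)|\gtrsim(\varepsilon n)^{-\min\{1/2,\,2/p\}}.$$

We use the following form of the standard lower bounds for marginals. It is proved in Appendix A.

**Lemma 5.2.** Let $1\le n_0\le\max\{1,M^\theta/12\}/\varepsilon$ and $\delta\le1/(24n_0)$. There is a distribution over datasets of $n_0$ vectors in $\{\pm1\}^M$ under which every $(\varepsilon,\delta)$-DP estimate $\hat\sigma$ of the empirical mean $\bar\sigma$ has $\mathbb E\|\hat\sigma-\bar\sigma\|_1\ge M/6$.

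*Proof of Theorem 5.1.* We give one reduction and apply it to two families of losses. The loss in the statement is their union.

**Reduction.** Let $K\le n$ and $n_0=\lfloor n/K\rfloor$, so that $n/n_0\le2K$. Suppose that $n_0$ and $M$ satisfy the conditions of Lemma 5.2. A datapoint is a pair $(j,\sigma)\in[K]\times\{\pm1\}^M$. For each $j$ independently, draw a block of $n_0$ vectors from the distribution in the lemma, and denote its mean by $\bar\sigma^{(j)}$. Fill the remaining entries of $S$ with a datapoint whose loss is zero.

Let $\Delta$ be the uniform error of the release. Suppose that, for some known $\lambda>0$, the release determines each of the numbers
$$\lambda\,\frac{n_0}{n}\sum_{j=1}^K\beta_j\bar\sigma^{(j)}_a,\qquad a\in[M],\ \beta\in\{\pm1\}^K,\tag{5}$$
to within $\Delta$. For each $a$, choose $(\hat\sigma_a^{(j)})_j$ to minimize the largest discrepancy with these estimates over all $\beta$. The true means have discrepancy at most $\Delta$, so the triangle inequality gives
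$$\sum_j|\hat\sigma_a^{(j)}-\bar\sigma_a^{(j)}|=\max_\beta\sum_j\beta_j\big(\hat\sigma_a^{(j)}-\bar\sigma_a^{(j)}\big)\le\frac{4K\Delta}{\lambda}.$$
With the other blocks fixed, $\hat\sigma^{(j)}$ is a DP function of block $j$. Summing over $a$ and applying Lemma 5.2 to each block gives $KM/6\le4KM\,\mathbb E\Delta/\lambda$. That is,
$$\mathbb E\Delta\ge\lambda/24.\tag{6}$$

**Linear losses.** Take $M=1$, $K=\lceil\varepsilon n\rceil$ and $f(x,(j,\sigma))=\sigma x_j$. Then $n_0\le1/\varepsilon$. Both $F_S(\beta/\sqrt K)$ and $\langle\nabla F_S(0),\beta/\sqrt K\rangle$ equal (5) with $\lambda=K^{-1/2}$. By (6), both errors are $\gtrsim(\varepsilon n)^{-1/2}$. This is the mean estimation bound of [12], and it settles the case $s=1$.

**Losses with shared coordinates.** Let $s\ge2$ and $h=c_1(\varepsilon n)^{-1/p}\le1/2$, where $c_1>0$ depends only on $s$. Let $u^1,\dots,u^M$ be the points of $3h\mathbb Z^{s-1}$ of norm at most $1/2$, so that $M\gtrsim h^{-(s-1)}$. Set $K=\min\{n,\lfloor1/(2h^2)\rfloor\}$.

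If $K=n$, then $n_0=1$. Otherwise $KM^\theta\gtrsim h^{-p}$, and choosing $c_1$ small ensures $n_0\le M^\theta/(12\varepsilon)$. In both cases Lemma 5.2 applies.

Use $s-1$ shared coordinates $u$ and $K$ further coordinates $y$, and ignore the rest. Fix a $C^\infty$ function $\phi$ supported in the unit ball of $\mathbb R^{s-1}$, with $\phi(0)=\partial_1\phi(0)=1$. Fix an odd $C^\infty$ function $\psi$ supported in $[-2,2]$, with $\psi(1)=1$. With $\chi(t)=\sqrt{1+t^2}-1$, define
$$f\big((u,y),(j,\sigma)\big)=c\Big(\chi(y_j)+\sum_{i=1}^{s-1}\chi(u_i)\Big)+c^2h^2\,\psi\Big(\frac{y_j}{h}\Big)\sum_{a=1}^M\sigma_a\,\phi\Big(\frac{u-u^a}{h}\Big).$$
This loss vanishes at the origin and depends on $s$ coordinates. The bumps have disjoint supports, so the second term has gradient and Hessian of norm $\lesssim c^2$. As a function of $(u,y_j)$, it is supported in $[-1,1]^s$. The first term is convex, and on this cube its Hessian is at least $2^{-3/2}c$ times the identity. For small $c$ depending only on $s$, the loss is therefore convex and satisfies (A.1)–(A.3).

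The points $(u^a,h\beta)$ lie in $\mathcal B$, since $\frac14+Kh^2\le1$. The contribution of the first term to $F_S$ is known, because the block sizes are fixed. After subtracting it, the value of $F_S$ at $(u^a,h\beta)$ equals (5) with $\lambda=c^2h^2$. Its derivative in $u_1$ at that point equals (5) with $\lambda=c^2h$. By (6), the value error is $\gtrsim(\varepsilon n)^{-2/p}$ and the gradient error is $\gtrsim(\varepsilon n)^{-1/p}$. ∎

### 5.2 Necessity of the Assumptions

**Proposition 5.3.** Let $d^\theta\ge12\varepsilon n$ and $\delta\le1/(24n)$. For each of the following classes of convex losses, every $(\varepsilon,\delta)$-DP algorithm has worst-case expected uniform error $\Omega(1)$ on $\mathcal B$, both for values and for (sub)gradients.

(a) Losses satisfying (A.1), (A.2) and $\|\nabla f(x,z)\|_1\le1$ everywhere.

(b) Losses satisfying (A.1) that have a $1$-sparse subgradient at every point.

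(c) Losses satisfying (A.1)–(A.3) with $s=1$ on $\mathcal B$ only.

*Proof.* For $\sigma\in\{\pm1\}^d$, let $J=\{j:\sigma_j=1\}$ and $V_J=\{v\ge0:\|v\|_1\le1,\ \operatorname{supp}v\subseteq J\}$. Take $f(x,\sigma)$ to be, respectively,
$$\max_{v\in V_J}\Big(\langle v,x\rangle-\tfrac12\|v\|_2^2\Big),\qquad\max_{v\in V_J}\langle v,x\rangle,\qquad\tfrac12\sum_{j\in J}\big(x_j-\tfrac34\big)_+^2.$$
The gradient of the first is the Euclidean projection onto $V_J$, so it belongs to class (a). The second always has a vertex of $V_J$ as a subgradient, so it belongs to class (b). The third belongs to class (c), because at most one coordinate of a point in $\mathcal B$ exceeds $3/4$.

In each case, the value and the $j$th partial derivative at the basis vector $e_j$ are positive absolute constants times $\mathbf 1\{\sigma_j=1\}$. A release with uniform error $\Delta$ thus estimates every coordinate of $\bar\sigma$ to within $O(\Delta)$. Lemma 5.2, with $M=d$ and $n_0=n$, gives $\mathbb E\Delta=\Omega(1)$. ∎

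## Appendix A: Auxiliary Privacy Results

The arguments below are the usual ones based on group privacy [10, 17] and fingerprinting [6, 7]. We include them to fix the constants and the distributional form.

*Proof of Lemma 5.2.* Clipping cannot increase the error, so assume that $\hat\sigma\in[-1,1]^M$. Let $\mathrm{err}=\mathbb E\|\hat\sigma-\bar\sigma\|_1/M$.

**Case $n_0\le1/\varepsilon$.** Let all rows equal a uniformly random $\sigma\in\{\pm1\}^M$. Then $\|\hat\sigma-\sigma\|_1=M-\langle\hat\sigma,\sigma\rangle$. Apply group privacy between the datasets generated by $\sigma$ and $-\sigma$ to the statistic $(1+\langle\hat\sigma,\sigma\rangle/M)/2\in[0,1]$. Averaging over $\sigma$ gives
$$1-\mathrm{err}/2\le e\cdot\mathrm{err}/2+e\,n_0\delta.$$
Since $n_0\delta\le1/24$, it follows that $\mathrm{err}\ge1/6$.

**Case $\delta=0$ and $\varepsilon n_0\le M/12$.** Use the same distribution, and let $\hat\sigma'$ be the output on a fixed dataset, independent of $\sigma$. Group privacy and Hoeffding's lemma give
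$$\mathbb E\,e^{\langle\hat\sigma,\sigma\rangle/2}\le e^{\varepsilon n_0}\,\mathbb E\,e^{\langle\hat\sigma',\sigma\rangle/2}\le e^{M/12+M/8}.$$
By Jensen's inequality, $\mathbb E\langle\hat\sigma,\sigma\rangle\le5M/12$, so $\mathrm{err}\ge7/12$.

**Case $\delta>0$ and $\varepsilon n_0\le\sqrt M/12$.** Draw $\mu$ uniformly from $[-1,1]^M$. Given $\mu$, draw independent rows $\sigma_1,\dots,\sigma_{n_0}$ with independent coordinates and mean $\mu$. Put $Z_i=\langle\hat\sigma,\sigma_i-\mu\rangle$. Differentiating the likelihood gives
$$\mathbb E\Big[\hat\sigma_a\sum_i(\sigma_{i,a}-\mu_a)\,\Big|\,\mu\Big]=(1-\mu_a^2)\,\frac{\partial}{\partial\mu_a}\mathbb E[\hat\sigma_a\mid\mu].$$
Integrating by parts and using $\mathbb E[\mu_a\bar\sigma_a]=1/3$, we obtain
$$\sum_i\mathbb EZ_i=2\,\mathbb E\langle\mu,\hat\sigma\rangle\ge2M/3-2M\cdot\mathrm{err}.$$

Define $Z_i'$ in the same way as $Z_i$, except that the algorithm receives a fresh copy of row $i$. Then $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt M$. Both variables are bounded in magnitude by $2M$. Applying DP to their positive and negative parts gives
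$$\mathbb EZ_i\le\tfrac12(e^\varepsilon-e^{-\varepsilon})\sqrt M+4M\delta\le2\varepsilon\sqrt M+4M\delta.$$
Hence $\sum_i\mathbb EZ_i\le M/3$, and $\mathrm{err}\ge1/6$. ∎
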